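# Inventory Control and Pricing with a Fixed Ordering Cost: A Sharp Bound on the Ordering Region in the Finite Horizon Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nonstationary, finite horizon pricing and inventory model of Chen and Simchi-Levi, which has a fixed ordering cost $k$, backlogging, concave expected revenue, convex inventory costs, and multiplicative plus additive demand noise. They proved that the profit-to-go functions are symmetric $k$-concave and that no order is needed above $(s+S)/2$. We show that, in the same model, these functions have a strictly stronger property, split $k$-concavity. We use it to replace the midpoint by $s+\theta(S-s)$, where $\theta=\min\{1/2,(1-1/\eta)^+\}$. The index $\eta\in[0,\infty]$ is computed from the noise distributions, the price ranges, the curvature of revenue and $k$. When $\eta\le1$, an $(s,S,p)$ policy is optimal. This covers all additive models and, under explicit bounds on the price range or on $k$, uniform and gamma multiplicative models. The fraction $\theta$ is the best possible bound in terms of $\eta$, even for two periods and purely multiplicative demand.

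## 1 Introduction

A firm that pays a fixed cost for each order would like to manage its stock with a single reorder point. Scarf [12] showed that this is optimal when demand is exogenous. For a firm that also sets prices, Thomas [15] conjectured that an $(s,S,p)$ policy is optimal under fairly general conditions. Such a policy orders up to $S$ when inventory is below $s$, orders nothing otherwise, and lets the price depend on the inventory level.

The closest work to ours is that of Chen and Simchi-Levi [4]. They proved the conjecture for additive demand (their Theorem 3.1) and gave a counterexample with multiplicative demand. For general demand they introduced symmetric $k$-convexity and showed that it is optimal to order below $s$ and not to order above $(s+S)/2$ (their Theorem 4.1). Thus any multiplicative noise, however slight, leaves half of $[s,S]$ undecided in their analysis.

Later work obtained $(s,S,p)$ optimality in other settings. Chen and Simchi-Levi [5] and Huh and Janakiraman [10] treated stationary models. Chen and Zhang [3] weakened the assumptions on revenue and costs for additive demand with Pólya or uniform noise. Chen, Ray and Song [6] and Song, Ray and Boyaci [14] studied lost sales. In a different direction, Hu, Lu and Song [9] adapted symmetric $k$-convexity to nonlinear production costs and bounded the loss of heuristics. See Federgruen and Heching [8] for the model without a fixed cost and Perera and Sethi [11] for a survey. For the nonstationary backlogging model with general demand, we know of no published characterization stronger than Theorem 4.1 of [4].

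We improve that theorem in three steps.

1. With no additional assumption, the cost-to-go functions are *split $k$-convex*. This is strictly stronger than symmetric $k$-convexity.
2. The undecided part of $[s,S]$ has relative length at most $\theta=\min\{1/2,(1-1/\eta)^+\}$, where $\eta$ is the largest *reversal index* among the remaining periods. The index does not involve holding, shortage or unit ordering costs. The policy results of [4] are the extreme cases $\eta=0$ and $\eta=\infty$.
3. The bound is sharp for every $\eta$. Inside the undecided interval, any finite pattern of ordering and not ordering occurs in some instance.

For example, let demand be purely multiplicative with gamma noise of shape at least one. Let $\sigma_t>0$ be the standard deviation of demand in period $t$ at the highest price. An $(s,S,p)$ policy is optimal if, in every period, price can move expected demand by at most $\sqrt{2\pi}\,\sigma_t$. If expected demand is linear in price with slope $-b_t$, it suffices instead that $kb_t\le8\pi\sigma_t^2$ in every period.

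Section 2 describes the model. Section 3 establishes split $k$-convexity. Section 4 defines the reversal index, proves the main theorem and states the sharpness result. Section 5 bounds the index for common distributions, and Section 6 concludes. The sharpness examples are in the appendices.

## 2 The Model

There are $T$ periods. In period $t$ the firm observes its inventory level $x$ and raises it to $y\ge x$. It pays $c_t(y-x)$, plus $k>0$ if $y>x$. It also sets a price, which amounts to choosing the expected demand $d$ in a compact interval $[\underline d_t,\bar d_t]$. Shortages are backlogged, and a cost $h_t$ is charged on the ending inventory. The goal is to maximize total expected profit. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$, and set $c_{T+1}=0$.

The following assumptions are in force throughout. They are implied by Assumptions 1–5 of [4] with nonnegative unit costs.

**Assumption 1** *Demand in period $t$ is $\alpha_td+\beta_t$, where $E\alpha_t=1$ and $E\beta_t=0$. The pairs $(\alpha_t,\beta_t)$ are independent across periods.*

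**Assumption 2** *The expected revenue $R_t(d)$ is continuous and concave.*

**Assumption 3** *The function $h_t$ is convex. For some $\rho\ge1$, $|h_t(x)|=O(1+|x|^\rho)$ and $E|\alpha_td+\beta_t|^\rho<\infty$ for all feasible $d$. For each feasible $d$,*
$$(c_t-c_{t+1})y+Eh_t(y-\alpha_td-\beta_t)\to\infty\quad\text{as }|y|\to\infty. \tag{1}$$

We work with costs rather than profits. Let $v_t$ be the profit-to-go function and $V_t(x)=c_tx-v_t(x)$. Then $V_{T+1}=0$ and
$$
\begin{aligned}
W_t(x)&=h_t(x)-c_{t+1}x+V_{t+1}(x),\\
F_t(y,d)&=c_ty-R_t(d)+EW_t(y-\alpha_td-\beta_t),\\
C_t(y)&=\min_{\underline d_t\le d\le\bar d_t}F_t(y,d),\\
V_t(x)&=\min\Big\{C_t(x),\;k+\min_{y\ge x}C_t(y)\Big\}.
\end{aligned} \tag{2}
$$
In the notation of [4], $F_t=-g_t$.

The minima in (2) are attained. Suppose that $V_{t+1}$ is continuous, bounded below and $O(1+|x|^\rho)$. Then $F_t$ is continuous by dominated convergence. Up to a constant, it is bounded below by the jointly convex function in (1). The sublevel sets of that function in $\mathbb R\times[\underline d_t,\bar d_t]$ are closed, convex and contain no half-line, so they are bounded. Hence $C_t$ is continuous and tends to infinity as $|y|\to\infty$, and $V_t$ inherits the three properties of $V_{t+1}$.

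Let $p_t(y)$ be the price corresponding to the smallest minimizer of $F_t(y,\cdot)$. Let $S_t$ be any minimizer of $C_t$, and put
$$s_t=\min\{y:C_t(y)\le C_t(S_t)+k\}.$$
Then $s_t<S_t$ and $C_t(s_t)=C_t(S_t)+k$.

For a function $f$, points $x_0,x_1$ and $\lambda\in[0,1]$, write $x_\lambda=(1-\lambda)x_0+\lambda x_1$ and
$$\Delta_f(x_0,x_1;\lambda)=f(x_\lambda)-(1-\lambda)f(x_0)-\lambda f(x_1).$$
For $a<b$, write $f[a,b]=(f(b)-f(a))/(b-a)$.

**Definition 2.1** ([12], [4]) *A function $f$ is $k$-convex if $\Delta_f(x_0,x_1;\lambda)\le\lambda k$ for all $x_0\le x_1$ and $\lambda\in[0,1]$. It is sym-$k$-convex if $\Delta_f(x_0,x_1;\lambda)\le\max\{\lambda,1-\lambda\}k$ for all $x_0,x_1$ and $\lambda\in[0,1]$.*

## 3 General Demand Functions

Symmetric $k$-convexity says that each point of the graph lies below the chord once one end of the chord is raised by $k$. Different points may call for different ends. The next definition asks for one raised chord that serves all points at once.

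**Definition 3.1** *A function $f$ is split $k$-convex if for every $x_0,x_1$ there is $r\in[0,1]$ such that*
$$\Delta_f(x_0,x_1;\lambda)\le k\big[(1-r)(1-\lambda)+r\lambda\big]\quad\text{for all }\lambda\in[0,1]. \tag{3}$$
*It is split $k$-concave if $-f$ is split $k$-convex.*

Interchanging $x_0$ and $x_1$ replaces $r$ by $1-r$, so it is enough to check $x_0<x_1$. Chords raised at both ends also occur in the $(K_1,K_2)$-concavity notions of Ye and Duenyas [16] and Semple [13]. There the two amounts are fixed. Here they may vary with the chord, and their sum is $k$.

**Lemma 1**

*(a) Every $k$-convex function is split $k$-convex, and every split $k$-convex function is sym-$k$-convex. Adding a convex function preserves split $k$-convexity.*

*(b) There is a continuous sym-$k$-convex function that is not split $k$-convex.*

*(c) Let $f$ be split $k$-convex, and let $[a,b]$ and $[a',b']$ be intervals of positive length with $a\le a'$ and $b\le b'$. Then*
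$$f[a,b]-f[a',b']\le\frac{k}{\min\{b-a,\;b'-a'\}}.$$

**Proof.** Part (a) is immediate from the definitions.

For (b), let $u(x)=x-\min\{1,4(x-3/4)^+\}$. It is the sum of a linear function and a nonincreasing function with values in $[-1,0]$, so it is $1$-convex. Symmetric $k$-convexity is preserved by reflections and maxima. Hence $f(x)=k\max\{u(x),u(1-x)\}$ is sym-$k$-convex. We have $f(0)=f(1)=0$ and $f(1/4)+f(3/4)=3k/2$, whereas (3) would bound this sum by $k$.

For (c), subtract an affine function so that $f(a)=f(b')=0$. Put $\ell=b-a$, $\ell'=b'-a'$ and $L=b'-a$. Take $r$ from (3) for the pair $a,b'$, and let $k_0=(1-r)k$ and $k_1=rk$. Then
$$f(b)\le k_0+(k_1-k_0)\ell/L,\qquad f(a')\le k_1+(k_0-k_1)\ell'/L.$$
Therefore
$$f[a,b]-f[a',b']=\frac{f(b)}{\ell}+\frac{f(a')}{\ell'}\le\frac{k_0}{\ell}+\frac{k_1}{\ell'}\le\frac{k}{\min\{\ell,\ell'\}}.\qquad\blacksquare$$

We also need to measure how far a function is from being $k$-convex.

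**Definition 3.2** *For $0\le\eta<\infty$, let $\varphi_\eta(\lambda)=\max\{\lambda,\eta\lambda(1-\lambda)\}$. A function $f$ is $(k,\eta)$-convex if $\Delta_f(x_0,x_1;\lambda)\le k\varphi_\eta(\lambda)$ for all $x_0\le x_1$ and $\lambda\in[0,1]$.*

For $\eta\le1$ this is $k$-convexity. The property is preserved when $\eta$ is increased or a convex function is added. The next lemma shows that the ordering decision preserves both new properties. Its case analysis is modeled on the proof of Theorem 4.1 in [4].

**Lemma 2** *Suppose that $C_t$ is split $k$-convex, and let $O_t=\{x<S_t:C_t(x)>C_t(S_t)+k\}$.*

*(a) $V_t=C_t(S_t)+k$ on $O_t$, and $V_t=C_t$ elsewhere.*

*(b) $V_t$ is split $k$-convex.*

*(c) If $C_t$ is also $(k,\eta)$-convex, then so is $V_t$.*

**Proof.** Drop the index $t$ and normalize $C(S)=0$, so that $0\le V\le C$. If $S\le x<y$, write $x=(1-\lambda)S+\lambda y$. Then $C(x)\le\lambda C(y)+k\le C(y)+k$. Thus $V=C$ on $[S,\infty)$. On $(-\infty,S]$ we have $V=\min\{C,k\}$. This proves (a).

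For (b) and (c), fix $x_0<x_1$.

*Case 1: $x_0,x_1\notin O$.* Then $\Delta_V(x_0,x_1;\cdot)\le\Delta_C(x_0,x_1;\cdot)$, so both bounds pass from $C$ to $V$.

*Case 2: $x_0\in O$.* We claim that $V(x_\lambda)\le k+\lambda V(x_1)$. This is clear if $x_\lambda\le S$. Otherwise $x_\lambda=(1-\lambda')S+\lambda'x_1$ with $\lambda'\le\lambda$, and
$$V(x_\lambda)=C(x_\lambda)\le\lambda'C(x_1)+k\le\lambda V(x_1)+k.$$
Since $V(x_0)=k$, we get $\Delta_V(x_0,x_1;\lambda)\le\lambda k$. This is (3) with $r=1$, and it implies the bound in (c).

*Case 3: $x_0\notin O$ and $x_1\in O$.* Here $V(x_\lambda)\le k=V(x_1)$ and $V(x_0)\ge0$. Hence $\Delta_V(x_0,x_1;\lambda)\le(1-\lambda)k$. This is (3) with $r=0$, and it gives (c) for $\lambda\ge1/2$.

For $\lambda<1/2$, write $x_\lambda=(1-\lambda')x_0+\lambda'S$, where $\lambda'\le\lambda$. Since $\varphi_\eta$ is nondecreasing on $[0,1/2]$,
$$V(x_\lambda)\le C(x_\lambda)\le(1-\lambda')C(x_0)+k\varphi_\eta(\lambda')\le V(x_0)+k\varphi_\eta(\lambda).$$
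As $V(x_0)\le V(x_1)$, the bound in (c) follows. ∎

**Theorem 3.1** *For every $t$, the functions $W_t$, $C_t$ and $V_t$ are split $k$-convex. In particular, the profit-to-go function $v_t$ is split $k$-concave.*

**Proof.** We use backward induction from $V_{T+1}=0$. If $V_{t+1}$ is split $k$-convex, then so is $W_t$, by Lemma 1(a).

Fix $y_0,y_1$, let $d_i$ minimize $F_t(y_i,\cdot)$, and put $X_i=y_i-\alpha_td_i-\beta_t$. The choice $(1-\lambda)d_0+\lambda d_1$ is feasible at $y_\lambda$. By the concavity of $R_t$,
$$\Delta_{C_t}(y_0,y_1;\lambda)\le E\Delta_{W_t}(X_0,X_1;\lambda). \tag{4}$$
Let $r$ be the smallest value in $[0,1]$ for which (3) holds for $W_t$ at $(X_0,X_1)$. It is a random variable, because it equals the positive part of
$$\sup_{\lambda\in\mathbb Q\cap(1/2,1]}\frac{\Delta_{W_t}(X_0,X_1;\lambda)/k-(1-\lambda)}{2\lambda-1}.$$
The right side of (3) is affine in $r$. So (4) shows that $C_t$ satisfies (3) at $(y_0,y_1)$ with the value $Er$. Lemma 2(b) completes the induction. ∎

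## 4 The Reversal Index and the Optimal Policy

With multiplicative noise, a firm that starts with more stock may lower its price and, when $\alpha_t$ is large, finish with less. Then $y_0<y_1$ but $X_0>X_1$ in (4). As observed in [4], this reversal obstructs the usual proof of $k$-convexity. We now bound its effect.

For a nonnegative integrable function $q$ on $\mathbb R$, let $H(q)$ be half of its essential total variation. If $q$ is unimodal, $H(q)$ is its essential supremum. We use the coarea formula in one dimension ([1], Theorem 3.40 and Proposition 3.52; see also [7]). It states that if $H(q)<\infty$, then for almost every $l>0$ the set $\{q>l\}$ is, up to a null set, the union of a finite family $\mathcal I(l)$ of disjoint bounded intervals, and
$$q=\int_0^\infty\sum_{I\in\mathcal I(l)}\mathbf 1_I\,dl\quad\text{a.e.},\qquad\int_0^\infty\#\mathcal I(l)\,dl=H(q). \tag{5}$$

Fix a period $t$ and a representation
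$$\alpha_td+\beta_t=m_\omega(d)+\sigma_\omega(d)\,\xi\qquad(d\in\mathbb R). \tag{6}$$
Here $\omega$ is a random vector, $\xi$ is a real random variable, and $m_\omega,\sigma_\omega$ are affine functions that depend measurably on $\omega$. We require
$$\underline\sigma_\omega:=\min_{\underline d_t\le d\le\bar d_t}\sigma_\omega(d)>0.$$
Any such representation may be used. The two main ones are:

- $\omega=\alpha_t$, $\xi=\beta_t$, $\sigma_\omega\equiv1$, which is always available;
- $\omega=\beta_t$, $\xi=\alpha_t$, $\sigma_\omega(d)=d$, which is available when $\underline d_t>0$.

Suppose that $\underline\alpha_t:=\operatorname{ess\,inf}\alpha_t\ge0$. Let $q_{a,\omega}$ be the density of the measure
$$B\mapsto E\{(\alpha_t-a)^+\mathbf 1_{\{\xi\in B\}}\mid\omega\},$$
with $H(q_{a,\omega})=\infty$ if there is no density. Define
$$\gamma_t=\sup\left\{\frac{E\{H(q_{a,\omega})/\underline\sigma_\omega\}}{P(\alpha_t>a)}\;:\;a\ge\underline\alpha_t,\ P(\alpha_t>a)>0\right\}, \tag{7}$$
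where the supremum of the empty set is zero. Finally, let $\mu_t\ge0$ be such that $R_t(d)+\mu_td^2/2$ is concave. The choice $\mu_t=0$ is always allowed.

**Definition 4.1** *The reversal index of period $t$ is*
$$\eta_t=\max_{0\le e\le\bar d_t-\underline d_t}\Big\{\gamma_te-\frac{\mu_te^2}{2k}\Big\}.$$
*We set $\eta_t=\infty$ if $\gamma_t=\infty$ or $P(\alpha_t<0)>0$. We write $\bar\eta_t=\max\{\eta_t,\dots,\eta_T\}$.*

For additive demand, $\alpha_t\equiv1$ and the set in (7) is empty. So $\eta_t=0$, whatever the distribution of $\beta_t$.

In the next two lemmas the index $t$ is suppressed. The first bounds the contribution of the outcomes with large $\alpha$.

**Lemma 3** *Suppose that $\underline\alpha\ge0$ and $\gamma<\infty$. Let $a\ge\underline\alpha$ and $z_0\ge z_1$, and let $d_0<d_0'\le d_1'<d_1$ be feasible. Put $w_i(d)=W(z_i-(\alpha-a)d-\beta)$ and*
$$Y=w_0[d_0,d_0']-w_1[d_1',d_1].$$
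*Then $E\{Y\mathbf 1_{\{\alpha>a\}}\}\le k\gamma P(\alpha>a)$.*

**Proof.** We may assume $P(\alpha>a)>0$. By Assumption 3, $Y$ is integrable. Condition on a value of $\omega$ for which $Y$ is conditionally integrable and $q=q_{a,\omega}$ has $H(q)<\infty$. Almost every $\omega$ qualifies.

By (6), $\alpha-a$ is an affine function $v(\xi)$ of $\xi$. Also $w_i(d)=W(X_i(d,\xi))$, where
$$X_i(d,\xi)=z_i+ad-m_\omega(d)-\sigma_\omega(d)\xi,\qquad \frac{\partial X_i}{\partial d}=-v(\xi).$$
On $\{v>0\}$ the conditional law of $\xi$ has density $q/v$, and $q=0$ almost everywhere on $\{v\le0\}$. By (5) and Fubini's theorem,
$$E\{Y\mathbf 1_{\{\alpha>a\}}\mid\omega\}=\int_0^\infty\sum_{I\in\mathcal I(l)}\int_I\frac{Y(\xi)}{v(\xi)}\,d\xi\,dl. \tag{8}$$
The same identity with $1$ in place of $Y$ shows that $\int_I d\xi/v<\infty$ for almost every $l$ and all $I\in\mathcal I(l)$. Since $v$ is affine, it is then strictly positive on the closure of $I$.

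Fix such an interval $I=(\xi_1,\xi_2)$, and define
$$\psi_i(d)=\int_I\frac{W(X_i(d,\xi))}{v(\xi)}\,d\xi .$$
We claim that $\psi_i$ is continuously differentiable on $[\underline d,\bar d]$, with
$$\psi_i'(d)=-(\xi_2-\xi_1)\;W\big[X_i(d,\xi_2),\,X_i(d,\xi_1)\big]. \tag{9}$$
If $W$ is continuously differentiable, then $\psi_i'(d)=-\int_IW'(X_i(d,\xi))\,d\xi$, which is (9). In general, approximate $W$ uniformly on compact sets by smooth functions. Both $\psi_i$ and the right side of (9) converge uniformly in $d$, and the claim follows.

Now let $d\le d'$. Since $z_1\le z_0$ and $v>0$, we have $X_1(d',\xi_j)\le X_0(d,\xi_j)$ for $j=1,2$. Each interval appearing in (9) has length at least $\underline\sigma_\omega(\xi_2-\xi_1)$. The function $W$ is split $k$-convex by Theorem 3.1, so Lemma 1(c) gives
$$\psi_0'(d)-\psi_1'(d')\le k/\underline\sigma_\omega .$$
Because $d_0'\le d_1'$, the mean value theorem yields
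$$\int_I\frac{Y(\xi)}{v(\xi)}\,d\xi=\psi_0[d_0,d_0']-\psi_1[d_1',d_1]\le k/\underline\sigma_\omega .$$
By (5), the expression in (8) is therefore at most $kH(q)/\underline\sigma_\omega$. Take expectations and apply (7). ∎

The second lemma treats the pricing decision. It compares two trial prices, in the spirit of the exchange argument used for additive demand in Lemma 2 of [4].

**Lemma 4** *If $W$ is $(k,\eta)$-convex and the reversal index of the period is at most $\eta$, then $C$ is $(k,\eta)$-convex.*

**Proof.** Since $\eta<\infty$, we have $\underline\alpha\ge0$ and $\gamma<\infty$. Fix $y_0<y_1$ and $\lambda\in(0,1)$, and let $d_i$ minimize $F(y_i,\cdot)$. If $d_1\le d_0$, then $X_0\le X_1$ almost surely in (4), and the required bound follows.

Assume $d_1>d_0$, and set
$$a=\max\Big\{\underline\alpha,\frac{y_1-y_0}{d_1-d_0}\Big\},\qquad e=\frac{y_1-y_0}{a},\qquad z_i=y_i-ad_i .$$
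Then $0<e\le d_1-d_0$ and $z_0\ge z_1$. Let
$$d_0'=d_0+\lambda e,\qquad d_1'=d_1-(1-\lambda)e.$$
We have $d_0<d_0'\le d_1'<d_1$, and $z_i+ad_i'=y_\lambda$ for $i=0,1$. Define $Y$ as in Lemma 3. From $C(y_\lambda)\le(1-\lambda)F(y_\lambda,d_0')+\lambda F(y_\lambda,d_1')$ we obtain
$$\Delta_C(y_0,y_1;\lambda)\le\lambda(1-\lambda)e\,\big(R[d_1',d_1]-R[d_0,d_0']+EY\big). \tag{10}$$

The midpoints of $[d_0,d_0']$ and $[d_1',d_1]$ are at distance $d_1-d_0-e/2\ge e/2$. The concavity of $R(d)+\mu d^2/2$ therefore gives
$$R[d_1',d_1]-R[d_0,d_0']\le-\mu e/2. \tag{11}$$

Next we show that
$$\lambda(1-\lambda)eY\le k\varphi_\eta(\lambda)\quad\text{almost surely on }\{\alpha\le a\}. \tag{12}$$
If $a=\underline\alpha$, then $\alpha=a$ almost surely on this event. Both $w_i$ are then constant in $d$, so $Y=0$. If $a>\underline\alpha$, then $e=d_1-d_0$, $z_0=z_1$ and $d_0'=d_1'$. In that case
$$\lambda(1-\lambda)eY=\Delta_W(X_0,X_1;\lambda),\qquad X_i=y_i-\alpha d_i-\beta.$$
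Here $X_1-X_0=(a-\alpha)e\ge0$, so (12) follows from the hypothesis on $W$.

Put $\pi_a=P(\alpha>a)$. Combining (10)–(12) with Lemma 3,
$$
\begin{aligned}
\frac{\Delta_C(y_0,y_1;\lambda)}{k}&\le(1-\pi_a)\varphi_\eta(\lambda)+\lambda(1-\lambda)\Big(\pi_a\gamma e-\frac{\mu e^2}{2k}\Big)\\
&\le(1-\pi_a)\varphi_\eta(\lambda)+\pi_a\,\eta\,\lambda(1-\lambda)\;\le\;\varphi_\eta(\lambda).
\end{aligned}
$$
The second inequality uses $\pi_a\le1$, $e\le\bar d-\underline d$ and Definition 4.1. ∎

We can now state the main result. Let
$$\theta(\eta)=\begin{cases}0,&0\le\eta\le1,\\ 1-1/\eta,&1\le\eta\le2,\\ 1/2,&2\le\eta\le\infty.\end{cases}$$

**Theorem 4.1** *Under Assumptions 1–3, the following hold for every $t$.*

*(a) $C_t$ and $V_t$ are split $k$-convex. If $\bar\eta_t<\infty$, they are also $(k,\bar\eta_t)$-convex.*

*(b) It is optimal to order up to $S_t$ and charge $p_t(S_t)$ when the inventory level $x$ lies in $O_t$, and otherwise to order nothing and charge $p_t(x)$. The ordering set satisfies*
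$$(-\infty,s_t)\subseteq O_t\subseteq\big(-\infty,\;s_t+\theta(\bar\eta_t)(S_t-s_t)\big).$$

*(c) If $\bar\eta_t\le1$, then $v_t$ is $k$-concave and an $(s,S,p)$ policy is optimal in periods $t,\dots,T$.*

**Proof.** The first claim of (a) is Theorem 3.1. For the second, fix a finite $\eta=\bar\eta_t$ and argue backward over $\tau=T,\dots,t$. If $V_{\tau+1}$ is $(k,\eta)$-convex, then so is $W_\tau$. Lemma 4 passes the property to $C_\tau$, and Lemma 2(c) passes it to $V_\tau$.

The policy in (b) is optimal by Lemma 2(a). The first inclusion follows from the definition of $s_t$. For the second, let $x=s_t+\lambda(S_t-s_t)$ with $\theta(\bar\eta_t)\le\lambda\le1$. Either $\lambda\ge1/2$, or $\bar\eta_t$ is finite and $\bar\eta_t(1-\lambda)\le1$. In both cases (a) gives $\Delta_{C_t}(s_t,S_t;\lambda)\le\lambda k$. Hence
$$C_t(x)\le C_t(S_t)+(1-\lambda)k+\lambda k=C_t(S_t)+k,$$
so $x\notin O_t$. By definition, $O_t$ contains no point above $S_t$.

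Part (c) follows from (a) and (b), since $\bar\eta_\tau\le1$ for all $\tau\ge t$. ∎

The next theorem shows that neither the function $\theta$ nor the threshold in part (c) can be improved. It is proved in Appendices A and B.

**Theorem 4.2** *Fix $k>0$.*

*(a) Let $1<\eta<\infty$, and let $A$ and $B$ be disjoint finite subsets of $(0,\theta(\eta))$. There is a two-period instance with purely multiplicative demand and $\bar\eta_1\le\eta$ that has the following property. At inventory level $s_1+\lambda(S_1-s_1)$, ordering is strictly better than not ordering for every $\lambda\in A$, and strictly worse for every $\lambda\in B$.*

*(b) Let $\gamma>0$, $\mu\ge0$ and $\ell>0$ satisfy $\max_{0\le e\le\ell}\{\gamma e-\mu e^2/(2k)\}>1$. There is a two-period instance with purely multiplicative demand, $\gamma_1\le\gamma$, $\mu_1=\mu$, $\bar d_1-\underline d_1\le\ell$ and $\eta_2=0$, in which no $(s,S,p)$ policy is optimal for all initial inventory levels.*

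Taking $\eta=2$ in part (a) shows that the midpoint of [4] cannot be replaced by any smaller fraction of $[s,S]$ that is valid for all instances.

## 5 Special Cases: Uniform, Gamma and Mixed Noise

By Definition 4.1, when $\alpha_t\ge0$ and $\gamma_t<\infty$, we have $\eta_t\le1$ as soon as
$$\gamma_t(\bar d_t-\underline d_t)\le1\qquad\text{or}\qquad k\gamma_t^2\le2\mu_t. \tag{13}$$
This leads to conditions that can be checked directly from the data.

**Corollary 1** *An $(s,S,p)$ policy is optimal if, in each period, either demand is additive, or $\alpha_t\ge0$ is independent of $\beta_t$ and one of the following holds.*

*(i) $\alpha_t$ is uniform on an interval, $\underline d_t>0$, and*
$$\bar d_t\le2\underline d_t\quad\text{or}\quad k\le2\mu_t\underline d_t^{\,2}.$$

*(ii) $\alpha_t$ has a gamma distribution with shape $\nu\ge1$, $\underline d_t>0$, and, with $\sigma_t=\underline d_t/\sqrt\nu$,*
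$$\bar d_t-\underline d_t\le\sqrt{2\pi}\,\sigma_t\quad\text{or}\quad k\le4\pi\mu_t\sigma_t^2.$$

*(iii) $\alpha_t$ has a log-concave density, $\beta_t$ has a unimodal density bounded by $M_t$, and*
$$(1-\underline\alpha_t)M_t(\bar d_t-\underline d_t)\le1\quad\text{or}\quad k(1-\underline\alpha_t)^2M_t^2\le2\mu_t.$$

*Cases (i) and (ii) allow $\beta_t=0$.*

**Proof.** By Theorem 4.1(c) it suffices to verify (13). Drop the index $t$. In (i) and (ii), take $\omega=\beta$ and $\xi=\alpha$, and let $f$ be the density of $\alpha$. Then $q_{a,\omega}(x)=(x-a)^+f(x)$ is log-concave, hence unimodal. So $\gamma\underline d$ is the supremum of $(x-a)f(x)/P(\alpha>a)$ over the values of $a$ in (7) and $x>a$.

(i) For a uniform density this supremum is $1$. Hence $\gamma=1/\underline d$.

(ii) Here $f(x)$ is proportional to $x^{\nu-1}\exp(-\nu x)$. For $0\le a<x$, put
$$w=(x-a)/x,\qquad u=\nu xw,\qquad \nu'=1+w(\nu-1)\le\nu.$$
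Substitute $a+(x-a)z$ for the variable of integration in $P(\alpha>a)$, and use $1-w+wz\ge z^w$. This gives
$$
\begin{aligned}
\frac{P(\alpha>a)}{(x-a)f(x)}&=\int_0^\infty(1-w+wz)^{\nu-1}\exp(-u(z-1))\,dz\\
&\ge\Gamma(\nu')\exp(u)\,u^{-\nu'}\;\ge\;\Gamma(\nu')\exp(\nu')(\nu')^{-\nu'}\;\ge\;\sqrt{2\pi/\nu'} .
\end{aligned}
$$
The second inequality minimizes over $u$, and the third is Stirling's lower bound. Hence $\gamma\le1/(\sqrt{2\pi}\,\sigma)$.

(iii) Take $\omega=\alpha$ and $\xi=\beta$. Then $H(q_{a,\omega})\le(\alpha-a)^+M$, so
$$\gamma\le M\sup_a E\{\alpha-a\mid\alpha>a\}.$$
A log-concave density has a nonincreasing mean residual life [2]. The supremum is thus attained at $a=\underline\alpha$, where it equals $1-\underline\alpha$. ∎

If expected demand is linear in price with slope $-b_t$, we may take $\mu_t=2/b_t$. Case (ii) then gives the condition $kb_t\le8\pi\sigma_t^2$ stated in the introduction.

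## 6 Extensions and Concluding Remarks

The two policy theorems of [4] are the endpoints of one sharp bound. A single reorder point is optimal as long as the reversal index is at most $1$. The worst-case undecided fraction of $[s,S]$ then grows as $1-1/\eta$, and it reaches one half at $\eta=2$.

Theorem 4.1 also shows that a single reorder point loses little when the index is slightly above $1$.

**Corollary 2** *Suppose that $\bar\eta_1<\infty$. From any initial inventory level, the expected profit of the $(s,S,p)$ policy defined by $s_t$, $S_t$ and $p_t(\cdot)$ is within*
$$k\sum_{t:\ \bar\eta_t>1}\frac{(\bar\eta_t-1)^2}{4\bar\eta_t}$$
*of the optimum.*

**Proof.** The policy attains the minimum in (2) except at points $x=s_t+\lambda(S_t-s_t)\in O_t$ with $\lambda\in(0,1)$. Such points exist only if $\bar\eta_t>1$. At such a point the policy exceeds the minimum by
$$C_t(x)-C_t(S_t)-k\le k\big(\varphi_{\bar\eta_t}(\lambda)-\lambda\big)\le k\,\frac{(\bar\eta_t-1)^2}{4\bar\eta_t}.$$
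Backward induction adds these errors over the periods. ∎

Two limitations should be noted. First, Theorem 4.2 is a worst-case statement over instances with given parameters. The condition $\bar\eta_t\le1$ is not necessary in an individual instance, and we do not claim that the constants in Corollary 1 are optimal for those particular distributions. Second, the index can be infinite, for example when the noise is discrete and not additive. In that case Theorem 3.1 still strengthens the concavity result of [4], but our bound on the ordering set coincides with theirs.

## 7 Appendix A

This appendix constructs the instances used for Theorem 4.2. A large holding cost forces the firm to price so that no stock is left in the lowest demand outcome. This device comes from Appendix B of [4]. We give that outcome a small probability and use the rest of the distribution to shape $C_1$.

**Lemma 5** *Let $e>0$, $n>0$, $\mu\ge0$ and $b=\mu e^2/(2k)$. Let $f$ be a probability density with $H(f)<\infty$, supported on a compact interval on which $f\ge f_{\min}>0$. Put*
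$$\Phi(x)=-nx+bx^2+\int_0^xf .$$
*For all large $N$ there are a two-period instance with purely multiplicative demand and an increasing affine map $y_N$ with the following properties, where $\Phi_N(x)=[C_1(y_N(x))-C_1(y_N(0))]/k$.*

*(a) $\Phi_N\to\Phi$ uniformly on $[0,1]$.*

*(b) $\Phi_N(x)\ge n|x|$ for $x<0$, and $\Phi_N(x)>\Phi_N(1)$ for $x>1$.*

*(c) $\bar d_1-\underline d_1=e$, $\mu_1=\mu$, $\eta_2=0$, and $\limsup_{N\to\infty}\gamma_1\le H(f)/e$.*

**Proof.** Set $c_1=c_2=0$ and $\beta_1=\beta_2=0$.

*Period 2.* The price is fixed and demand equals $1$, so $\eta_2=0$. Let $h_2(w)=N(w+1+Ne/2)^-+w^+$. Up to a constant,
$$V_2(w)=U(w)+(w-1)^+,\qquad U(w)=\min\{k,\;N(w+Ne/2)^-\}.$$

*Period 1.* Let $\zeta$ have density $f$. Independently of $\zeta$, let $Z=0$ with probability $1/N$, and let $Z=(1-\zeta/N)/2$ otherwise. Put $a_N=1-EZ$ and $\alpha_1=a_N+Z$. Then $E\alpha_1=1$ and $a_N\to1/2$. For large $N$ we have $Z\ge0$ and $\underline\alpha_1=a_N>0$. Let
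$$[\underline d_1,\bar d_1]=[Ne,(N+1)e],\qquad h_1(w)=h_-w^-+h_+w^+,\qquad h_-=\frac{nk}{a_Ne},$$
$$R_1(d)=K+h_-d-\tfrac{\mu}{2}(d-Ne)^2,\qquad y_N(x)=a_N(N+x)e .$$
Take $K$ so large that the price $R_1(d)/d$ is positive and strictly decreasing. The constant $h_+>0$ is chosen below. Assumptions 1–3 hold.

Write $X=y-\alpha_1d$. Up to a constant,
$$F_1(y,d)=F^\circ(y,d)+E\{(h_++h_-)X^++(X-1)^+\},$$
where
$$F^\circ(y,d)=-h_-y+\tfrac{\mu}{2}(d-Ne)^2+EU(X).$$
The expectation added to $F^\circ$ vanishes when $y\le a_Nd$. Otherwise it is at least $h_+(y-a_Nd)/N$. The function $F^\circ$ does not depend on $h_+$, is nondecreasing in $d$, and is Lipschitz in each variable with some constant $L$. Choose $h_+>NL/a_N$.

For $y\le a_N\bar d_1$, it is then optimal to take $d=\max\{\underline d_1,y/a_N\}$, and $F_1=F^\circ$ at that choice. For $y>a_N\bar d_1$ and any feasible $d$,
$$F_1(y,d)\ge F^\circ(y,d)+\frac{h_+}{N}\big[(y-a_N\bar d_1)+a_N(\bar d_1-d)\big]>F^\circ(a_N\bar d_1,\bar d_1).$$
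This gives the second claim of (b). For $x<0$ the choice $d=\underline d_1$ is optimal, and the first claim follows because $U$ is nonincreasing.

For $x\in[0,1]$ the choice $d=(N+x)e$ is optimal, so
$$\Phi_N(x)=-nx+bx^2+\big[EU(-Z(N+x)e)-EU(-ZNe)\big]/k .$$
When $Z\ne0$,
$$\frac{U(-Z(N+x)e)}{k}=\min\Big\{1,\;\frac{Ne}{2k}\Big(x-\zeta-\frac{\zeta x}{N}\Big)^+\Big\}.$$
This equals $\mathbf 1_{\{\zeta<x\}}$ unless $|x-\zeta|=O(1/N)$. Since $f$ is bounded and $P(Z=0)=1/N$, part (a) follows.

It remains to bound $\gamma_1$. Use the representation $\xi=\alpha_1$, $\sigma(d)=d$, so that $\underline\sigma=Ne$. Let $f_N$ be the density of the continuous part of $\alpha_1$, with support $[l_N,u_N]$. Then
$$u_N-a_N\to\tfrac12,\qquad H(f_N)=2(N-1)H(f),\qquad f_N\ge2(N-1)f_{\min}\ \text{ on }[l_N,u_N].$$
For $a_N\le a<u_N$ the atom at $a_N$ receives zero weight, so $q_a(\xi)=(\xi-a)^+f_N(\xi)$. Decompose $f_N$ as in (5). Each function $(\xi-a)^+\mathbf 1_I(\xi)$ is unimodal and at most $u_N-a$. By the subadditivity of total variation, $H(q_a)\le(u_N-a)H(f_N)$. Therefore
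$$\frac{H(q_a)}{P(\alpha_1>a)}\le\begin{cases}2N(u_N-a_N)H(f),&a_N\le a\le l_N,\\ H(f)/f_{\min},&l_N<a<u_N.\end{cases}$$
Dividing by $Ne$ proves (c). ∎

## 8 Appendix B

**Proof of Theorem 4.2(a).** Choose $0<\tau<\theta(\eta)$ with $A\cup B\subset(0,\tau)$, and let $g=1/(1-\tau)$. Then $g<\eta$ and $g\tau<1$.

Let $\chi$ be a continuous, piecewise linear function that vanishes outside $(0,\tau)$. Choose it positive on $A$, and negative on $B$ and on some interval $(0,\delta)$. For small $\varepsilon>0$,
$$f=g\,\mathbf 1_{[\tau-1/g,\;\tau]}+\varepsilon\chi'$$
is a density of the kind required in Lemma 5, and $H(f)<\eta$. Apply that lemma with $e=1$, $\mu=0$ and $n=g$. For large $N$ we have $\bar\eta_1\le\eta$. The limit function is
$$\Phi(x)=\begin{cases}\varepsilon\chi(x),&0\le x\le\tau,\\ -(x-\tau)/(1-\tau),&\tau\le x\le1.\end{cases}$$
For small $\varepsilon$, its only minimizer on $[0,1]$ is $1$, and $\Phi(1)=-1$.

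By Lemma 5(a) and (b), $\min_{\mathbb R}\Phi_N\to-1$, and $y_N^{-1}(S_1)\to1$ for any choice of the minimizer $S_1$. The point $y_N^{-1}(s_1)$ is the smallest $x$ with $\Phi_N(x)\le1+\min\Phi_N$, and the right side tends to $0$. Since $\Phi_N(x)\ge n|x|$ for $x<0$ and $\Phi<0$ on $(0,\delta)$, we get $y_N^{-1}(s_1)\to0$. Hence, for $\lambda\in A\cup B$,
$$\frac{C_1(s_1+\lambda(S_1-s_1))-C_1(S_1)-k}{k}\longrightarrow\varepsilon\chi(\lambda).$$
For large $N$ the left side is positive on $A$ and negative on $B$, as required. ∎

**Proof of Theorem 4.2(b).** Choose $\tau\in(0,1/4]$ such that $(1-\tau)^{-2}$ is less than the maximum in the statement. Let $e<\ell$ be the smallest positive solution of
$$\gamma e-\frac{\mu e^2}{2k}=(1-\tau)^{-2},$$
and let $b=\mu e^2/(2k)$. The left side has positive derivative at $e$, so $\gamma e>2b$. Hence $b<(1-\tau)^{-2}$. Choose $g$ with
$$b+(1-\tau)^{-1}<g<b+(1-\tau)^{-2}=\gamma e .$$
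Then $g\tau<2\tau(1-\tau)^{-2}<1$, and $1+g\tau>b\tau+(1-\tau)^{-1}>b$.

Apply Lemma 5 with $f=g\,\mathbf 1_{[\tau-1/g,\;\tau]}$ and $n=1+b+g\tau-\varepsilon$, where $\varepsilon>0$ is small enough that $n>2b$. Since $H(f)=g<\gamma e$, we have $\gamma_1\le\gamma$ for large $N$. The limit function is
$$\Phi(x)=-nx+bx^2+g\min\{x,\tau\}.$$
On $[\tau,1]$ it decreases to $\Phi(1)=-1+\varepsilon$. On $[0,\tau]$, the inequality $g-n>-b\tau$ gives $\Phi(x)\ge-b\tau^2>-1$. Thus $\Phi(0)<1+\min_{[0,1]}\Phi$. On the other hand, for small $\varepsilon$,
$$\Phi(\tau)-\Phi(1)-1=\tau\big[(g-b)(1-\tau)-1\big]-\varepsilon(1-\tau)>0 .$$
By Lemma 5(a) and (b), for large $N$,
$$\Phi_N(0)<1+\min_{\mathbb R}\Phi_N\qquad\text{and}\qquad\Phi_N(\tau)>1+\Phi_N(1).$$
So ordering is strictly suboptimal at $y_N(0)$ and strictly better than not ordering at the higher level $y_N(\tau)$. No reorder point produces both decisions. ∎
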